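# When do all risk-averse shareholders agree? Stochastic dominance of dividend barriers for funds with assets and liabilities under a solvency constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fund whose assets and liabilities are correlated geometric Brownian motions, and which may not pay dividends below a prescribed funding ratio. A barrier strategy is known to maximise the expected present value of dividends until ruin. We ask when a single strategy maximises the expected utility of that present value for *every* increasing concave utility.

No such strategy exists if the solvency level is below the unconstrained optimal barrier. If the correlation is non-negative and at most the ratio of asset to liability volatility, the barrier at the solvency level has this property once that level reaches an explicit finite threshold. If, in addition, the excess return on assets is at most their covariance rate with the funding ratio, the threshold is the unconstrained barrier itself, so the result is sharp.

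Whenever shareholders agree, we solve the dividend problem with a bound on the coefficient of variation. The solution is a barrier with a cap on total discounted payments. For all parameters, no constant barrier solves that problem if the bound excludes the risk-neutral optimum. Finally, for a Brownian surplus we find exactly those solvency levels at which the barrier maximises every quantile of the present value.

**Keywords:** Optimal dividends, Stochastic dominance, Solvency, Funding ratio, Mean-variance, Stochastic control

**MSC classes:** 93E20, 91G05, 60E15

## 1. Introduction

### 1.1. Motivation and main contributions

Since de Finetti (1957), dividend strategies have mostly been ranked by the expected present value of their payments. That present value is a risky quantity, and its mean says little about the stability of the outcomes. It is therefore natural to ask how far the recommended strategy depends on shareholders being risk neutral.

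We consider this question in the asset and liability model of Gerber and Shiu (2003). There, a barrier $\beta_0^*$ on the funding ratio maximises the mean (Decamps et al., 2009). Avanzi, Chen, Henriksen and Wong (2022) added a solvency constraint in the sense of Paulsen (2003), which forbids dividends below a funding ratio $\alpha_1$. They proved that the optimal barrier becomes $\max(\alpha_1,\beta_0^*)$. In their simulations, the constraint also reduced the coefficient of variation of the present value. They proposed optimising under a bound on this coefficient, and conjectured that a barrier would still be optimal (their Remark 1.1). Avanzi, Wong and Zhu (2026) extend the solvency-constrained problem to general diffusions with gradual liquidation, again maximising the mean.

Other criteria are harder, because time and past payments enter the state. Gerber and Shiu (2004) studied the law of the present value under a given barrier for a Brownian surplus. For exponential utility in that model, Grandits et al. (2007) obtained a time-dependent barrier, provided an integral equation has a solution. Eisenberg and Krühner (2023) bounded the loss from simpler strategies when the dividend rate is bounded. Cao et al. (2026) study time-consistent equilibria for the mean-variance criterion.

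Each of these works fixes one preference. We look for a strategy that is best for all increasing concave utilities at once, and call it *unanimously optimal*. Write $\mu_A,\mu_L$ for the growth rates, $\sigma_A,\sigma_L$ for the volatilities and $\rho$ for the correlation. With a discount rate $\delta>\mu_A>\mu_L$, we prove the following.

1. **Unanimity (Theorem 2.7).** If $\alpha_1<\beta_0^*$, no strategy is unanimously optimal. If $0\le\rho\sigma_L\le\sigma_A$, the barrier at $\alpha_1$ is unanimously optimal for all $\alpha_1\ge\bar\alpha$, where $\bar\alpha$ is finite and explicit. If moreover $\mu_A-\mu_L\le\sigma_A^2-\rho\sigma_A\sigma_L$, then
$$\text{a unanimously optimal strategy exists}\iff\alpha_1\ge\beta_0^*.$$

2. **The coefficient of variation (Theorems 3.1 and 3.2).** Every admissible constant barrier other than $\max(\alpha_1,\beta_0^*)$ can be strictly improved in both mean and variance. So in the model with ruin, the conjecture above fails for constant barriers. Under unanimity, the whole mean-variance frontier is obtained by capping the discounted payments of the barrier at $\alpha_1$.

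3. **All increasing utilities (Theorem 4.4).** Take a Brownian surplus with drift $\mu>0$, volatility $\sigma$ and solvency level $b$. The barrier at $b$ maximises the probability of exceeding every target, from every initial surplus, if and only if
$$\mu^2<2\delta\sigma^2\quad\text{and}\quad b\ge\frac{\sigma^2}{\sqrt{2\delta\sigma^2-\mu^2}}\arccos\Big(-\frac{\mu}{\sigma\sqrt{2\delta}}\Big).$$

The main difficulty is that the expected utility of a barrier strategy has no closed form, while infinitely many utilities must be checked. Lemma 2.6 deals with this by following one retained unit of assets until the next dividend or ruin. It reduces the check to two scalar inequalities.

Section 2 treats unanimity, and Section 3 the coefficient of variation. Section 4 drops risk aversion. Section 5 gives numerical values.

**Remark 1.1.** When $\beta_0^*\le\alpha_1<\bar\alpha$, or when $\alpha_1\ge\beta_0^*$ and the correlation condition fails, we have a necessary and sufficient criterion (Lemma 2.4) but no closed-form answer. We do not treat capital injections. Avanzi et al. (2022) state their conjecture while discussing injections, and we take it up in the model with ruin, where their supporting simulations were made.

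### 1.2. The asset and liability process

Let $(W_1,W_2)$ be a standard planar Brownian motion for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. The filtration may be the Brownian one or a larger one. Under a strategy $\pi$ with aggregate dividends $D^\pi$, assets and liabilities follow
$$dX_1^\pi=X_1^\pi(\mu_A\,dt+\sigma_A\,dW_1)-dD^\pi,\qquad dX_2=X_2\big(\mu_L\,dt+\rho\sigma_L\,dW_1+\sqrt{1-\rho^2}\,\sigma_L\,dW_2\big).$$
We assume $\sigma_A,\sigma_L>0$, $|\rho|<1$ and $\delta>\mu_A>\mu_L$. The funding ratio is $Y=X_1^\pi/X_2$. Rescaling the liabilities, we take the ruin level to be $\alpha_0=1$. An initial position is a pair $(x_1,x_2)$ with $x_1>x_2>0$.

Put $r_A=\delta-\mu_A$, $r_L=\delta-\mu_L$, $\tilde\mu=\mu_A-\mu_L$ and
$$\tilde\sigma^2=\sigma_A^2+\sigma_L^2-2\rho\sigma_A\sigma_L,\qquad \Gamma=\sigma_A^2-\rho\sigma_A\sigma_L,\qquad \theta=1+\frac{2(\tilde\mu-\Gamma)}{\tilde\sigma^2}.$$
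We work with the discounted processes $A(t)=e^{-\delta t}X_1^\pi(t)$ and $L(t)=e^{-\delta t}X_2(t)$. Without dividends their generator is
$$\mathscr L=-r_Aa\,\partial_a-r_Ll\,\partial_l+\tfrac12\sigma_A^2a^2\partial_{aa}+\rho\sigma_A\sigma_L\,al\,\partial_{al}+\tfrac12\sigma_L^2l^2\partial_{ll},$$
and $\log Y$ is a Brownian motion with drift $\theta\tilde\sigma^2/2$ and variance rate $\tilde\sigma^2$. The scale function of $Y$ is therefore
$$p(y)=(1-y^{-\theta})/\theta .$$
Expressions in $\theta$ are read as limits when $\theta=0$.

Let $\zeta_1<0$ and $\zeta_2>1$ solve $\frac12\tilde\sigma^2\zeta(\zeta-1)+\tilde\mu\zeta=r_L$, so that $\mathscr L(a^{\zeta_i}l^{1-\zeta_i})=0$. The function $w(y)=y^{\zeta_2}-y^{\zeta_1}$ is increasing and satisfies
$$\tfrac12\tilde\sigma^2y^2w''+\tilde\mu\,yw'=r_Lw,\qquad w(1)=0.\tag{1.1}$$
Its second derivative is negative below, and positive above, the point
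$$\beta_0^*=\Big(\frac{\zeta_1(\zeta_1-1)}{\zeta_2(\zeta_2-1)}\Big)^{1/(\zeta_2-\zeta_1)}>1 .$$

## 2. The unanimously optimal strategy under a solvency constraint

### 2.1. Model formulation

Fix a solvency level $\alpha_1>1$, and let $\tau=\inf\{t\ge0:Y(t)\le1\}$. A strategy is admissible if $D^\pi$ is adapted, non-decreasing and càdlàg, with $D^\pi(0-)=0$ and
$$\int_{[0,\tau]}\mathbf 1_{\{Y(t)<\alpha_1\}}\,dD^\pi(t)=0 .$$
Here $Y(t)$ is the ratio after any payment at time $t$. Write
$$Z^\pi(t)=\int_{[0,t\wedge\tau]}e^{-\delta s}\,dD^\pi(s),\qquad Z^\pi=Z^\pi(\infty).$$

An admissible $\pi^*$ is *unanimously optimal* at a given initial position if
$$\mathbb E\,U(Z^{\pi^*})\ge\mathbb E\,U(Z^\pi)\tag{2.1}$$
for every admissible $\pi$ and every non-decreasing concave $U:[0,\infty)\to\mathbb R$. This is second-order stochastic dominance.

Let $\mathscr U$ be the class of non-decreasing functions in $\mathscr C^\infty(\mathbb R)$ that are constant on some half-line $[c,\infty)$. Let $\mathscr U_{cv}$ be the class of its concave members. Both classes are closed under increasing affine changes of the argument. It suffices to check (2.1) for the functions $z\mapsto z\wedge c$ (Shaked and Shanthikumar, 2007, Section 4.A). By mollification, it therefore suffices to check it on $\mathscr U_{cv}$.

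The barrier strategy $\pi^\beta$ pays the least amount that keeps $Y\le\beta$. We denote its present value by $Z^\beta$. Gerber and Shiu (2003) showed that $\mathbb EZ^\beta=x_2J_\beta(x_1/x_2)$, where
$$J_\beta(y)=\frac{w(y\wedge\beta)}{w'(\beta)}+(y-\beta)^+ .\tag{2.2}$$

### 2.2. Verification lemma

The state is $(z,a,l)$, where $z$ is the present value already paid. For $\beta>1$, let $\mathcal C_\beta=\{l\le a\le\beta l\}$ and $\mathcal D_\beta=\{a\ge\beta l\}$, with $z\in\mathbb R$ and $l>0$ in both sets.

**Lemma 2.1.** *Let $U$ be continuous and non-decreasing. Suppose that $H$ satisfies the following conditions for some $\beta>1$.*

1. *$H(z,a,l)\ge U(z)$.*
2. *$H$ is $\mathscr C^1$ on $\{a\ge l>0\}$, and its restrictions to $\mathcal C_\beta$ and $\mathcal D_\beta$ are $\mathscr C^2$.*
3. *$H_a\ge H_z$ for $a\ge\alpha_1l$.*
4. *$\mathscr LH\le0$ for $a\ne\beta l$.*

*Then $\mathbb E\,U(Z^\pi)\le H(0,x_1,x_2)$ for every admissible $\pi$. If equality holds, the process $C$ in (2.3) vanishes almost surely.*

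*Proof.* Write $Z(t)=Z^\pi(t)$, and let $Z^c$ be its continuous part. For $t\le\tau$, Itô's formula gives
$$H(Z(t),A(t),L(t))=H(0,x_1,x_2)+N(t)-C(t),$$
where $N$ is a continuous local martingale started at zero and
$$C(t)=-\int_0^t\mathscr LH\,ds+\int_0^t(H_a-H_z)\,dZ^c+\sum_{0\le s\le t}\int_0^{\Delta Z(s)}(H_a-H_z)\big(Z(s-)+u,A(s-)-u,L(s)\big)\,du.\tag{2.3}$$
To justify the formula across $a=\beta l$, mollify $H$. First derivatives converge locally uniformly. Second derivatives stay locally bounded and converge off that set, where the process spends no time by the occupation times formula.

Conditions 3 and 4 and admissibility make $C$ non-negative and non-decreasing. By Condition 1,
$$U(Z(t))+C(t\wedge\tau)\le H(0,x_1,x_2)+N(t\wedge\tau).$$
So $N(\cdot\wedge\tau)$ is bounded below, and is a supermartingale. Take expectations and let $t\to\infty$ by monotone convergence. ∎

The optimality in the next lemma is due to Avanzi et al. (2022). We also need uniqueness.

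**Lemma 2.2.** *The barrier strategy at $\beta_1^*=\max(\alpha_1,\beta_0^*)$ is the only maximiser of $\mathbb EZ^\pi$, up to its behaviour after ruin.*

*Proof.* Let $\beta=\beta_1^*$, $U(z)=z$ and $H=z+lJ_\beta(a/l)$. Then $H_a-H_z$ vanishes on $\mathcal D_\beta$ and is positive for $\alpha_1\le a/l<\beta$. We have $\mathscr LH=0$ on $\mathcal C_\beta$. For $a>\beta l$, (1.1) gives
$$\mathscr LH=-r_A(a-\beta l)-\tfrac12\tilde\sigma^2\beta^2l\,\frac{w''(\beta)}{w'(\beta)}<0 .$$
So Lemma 2.1 applies, and $\pi^\beta$ attains its bound.

For any maximiser, $C\equiv0$. This forces $Y\le\beta$ at almost every time before ruin, and hence at every such time by right-continuity. It also forces every payment to leave $Y=\beta$. Thus $\log Y$ solves the Skorokhod reflection problem at $\log\beta$, whose solution is unique. ∎

### 2.3. The expected utility of dividends under a barrier strategy

Let $I=I_\beta$ be the present value under $\pi^\beta$ from the position $(1,1/\beta)$. If $Y^0$ is the uncontrolled ratio from this position, then
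$$I=\beta\int_0^\tau L\,dK,\qquad K(t)=\max_{s\le t}\log\big(Y^0(s)/\beta\big).$$
Since $K$ increases immediately, $I>0$ almost surely.

The pair $(\log Y^0,\log L)$ is a non-degenerate Brownian motion with drift. With positive probability it stays close, on $[0,1]$, to a path along which $L$ is constant and $\log Y^0$ is linear with any given slope. Steep positive slopes show that $I$ is unbounded. A steep negative slope shows that $\mathbb P(I<\varepsilon)>0$ for all $\varepsilon>0$.

For $U\in\mathscr U$, let $V(z,a,l)=\mathbb E^{a,l}\,U(z+Z^\beta)$. By homogeneity,
$$V(z,a,l)=\mathbb E\,U(z+a-\beta l+\beta lI)\quad\text{on }\mathcal D_\beta .\tag{2.4}$$

**Lemma 2.3.** *The function $V$ is $\mathscr C^1$, and is smooth up to the boundary on each of $\mathcal C_\beta$ and $\mathcal D_\beta$. On $\mathcal D_\beta$ we have $V_a=V_z$. On $\mathcal C_\beta$, for fixed $z$, the functions $V$, $V_z$ and $aV_a$ are bounded and are annihilated by $\mathscr L$.*

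*Proof.* See Appendix A. ∎

For $u\ge1$ define
$$v(u,x)=\sigma_A^2u^2+2\rho\sigma_A\sigma_L\,u(x-1)+\sigma_L^2(x-1)^2,$$
$$Q_\beta(u,U)=\mathbb E\Big[\tfrac12v(u,I)\,U''(I)-\big(r_Au+r_L(I-1)\big)U'(I)\Big].$$
Differentiating (2.4) gives, on $\mathcal D_\beta$,
$$\mathscr LV(z,a,l)=Q_\beta\Big(\frac a{\beta l},\tilde U\Big),\qquad\text{where }\tilde U(x)=U(z+a-\beta l+\beta lx).\tag{2.5}$$

**Lemma 2.4.** *Let $\mathscr V$ be $\mathscr U$ or $\mathscr U_{cv}$. The barrier at $\alpha_1$ maximises $\mathbb E\,U(Z^\pi)$ for every $U\in\mathscr V$ and every initial position if and only if*
$$Q_{\alpha_1}(u,U)\le0\quad\text{for all }u\ge1\text{ and all }U\in\mathscr V.\tag{2.6}$$

*Proof.* Take $\beta=\alpha_1$. If (2.6) holds, then Lemma 2.3 and (2.5) show that $H=V$ satisfies Lemma 2.1.

Conversely, fix $u>1$ and $U\in\mathscr V$. Let $V$ correspond to the utility $U(\cdot-u+1)$, and start from $(u,1/\beta)$. Let $T_h$ be the smaller of $h$ and the exit time of $(A,L)$ from a small disc around this point, contained in $\{a>\beta l\}$. It is admissible to pay nothing before $T_h$ and follow $\pi^\beta$ afterwards. Hence
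$$\mathbb E\,V(0,A(T_h-),L(T_h))\le V(0,u,1/\beta).$$
Apply Dynkin's formula, divide by $h$ and let $h\downarrow0$. By (2.5), this gives $Q_\beta(u,U)\le0$. The case $u=1$ follows by continuity. ∎

### 2.4. The critical solvency level

For $\beta>1$ define
$$\omega(\beta)=\frac{\beta w''(\beta)}{w'(\beta)},\qquad \varphi(\beta)=\frac{\theta}{\beta^\theta-1},\qquad \eta(\beta)=\frac{(\zeta_2-\zeta_1)^2\,\beta^{\zeta_1+\zeta_2-1}}{w(\beta)\,w'(\beta)},$$
and let
$$\bar\alpha=\inf\{\beta\ge\beta_0^*:\ \eta(\beta)\le\varphi(\beta)\}.\tag{2.7}$$
The functions $\varphi$ and $\eta$ are positive, and $\omega(\beta)\ge0$ exactly when $\beta\ge\beta_0^*$.

**Lemma 2.5.** *Suppose $\Gamma\ge0$. Then $\bar\alpha<\infty$, and $\eta\le\varphi$ on $[\bar\alpha,\infty)$. Moreover, $\bar\alpha=\beta_0^*$ if and only if*
$$\frac{(\beta_0^*)^\theta-1}{\theta}\le\frac{\mu_A-\mu_L}{\delta-\mu_A},\tag{2.8}$$
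*and (2.8) holds whenever $\tilde\mu\le\Gamma$.*

*Proof.* With dots for derivatives in $\log\beta$, we have $\dot w^2-w\ddot w=(\zeta_2-\zeta_1)^2\beta^{\zeta_1+\zeta_2}$. Dividing by $w\dot w$ gives
$$\beta w'(\beta)/w(\beta)=1+\omega+\eta .\tag{2.9}$$
Let $\Lambda=\log(\eta/\varphi)$. Using (2.9), $\zeta_1+\zeta_2-1=-2\tilde\mu/\tilde\sigma^2$ and $\beta\varphi'/\varphi=-\theta-\varphi$, we find
$$\beta\Lambda'(\beta)=-\frac{2\Gamma}{\tilde\sigma^2}-2\omega-(\eta-\varphi).$$
Hence $\beta\Lambda'\le-2\omega<0$ at every $\beta>\beta_0^*$ where $\Lambda\ge0$. So once $\Lambda$ is non-positive on $[\beta_0^*,\infty)$, it stays so. It cannot remain positive for ever, because $\omega\to\zeta_2-1>0$. This proves the first claim.

At $\beta_0^*$ we have $\omega=0$, and (1.1) gives $\beta w'/w=r_L/\tilde\mu$. By (2.9), $\eta(\beta_0^*)=r_A/\tilde\mu$. Thus $\eta(\beta_0^*)\le\varphi(\beta_0^*)$ is exactly (2.8).

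Finally, $w$ is concave on $[1,\beta_0^*]$ and $w(1)=0$. Therefore
$$\beta_0^*-1\le w(\beta_0^*)/w'(\beta_0^*)=\beta_0^*\,\tilde\mu/r_L,$$
which rearranges to $\beta_0^*-1\le\tilde\mu/r_A$. If $\tilde\mu\le\Gamma$, then $\theta\le1$ and $(\beta^\theta-1)/\theta=\int_1^\beta y^{\theta-1}dy\le\beta-1$. This gives (2.8). ∎

### 2.5. Verification of the criterion for all concave utilities

The following estimate is the central step.

**Lemma 2.6.** *For every $\beta>1$ and every $U\in\mathscr U_{cv}$,*
$$Q_\beta(1,U)\le-\frac{\tilde\sigma^2}2\Big\{\omega(\beta)\,\mathbb EU'(I)+\big(\varphi(\beta)-\eta(\beta)\big)\big(U'(0)-\mathbb EU'(I)\big)\Big\}.\tag{2.10}$$

*Proof.* Put $P(a)=(V_a-V_z)(0,a,1/\beta)$, so that $P(a)=0$ for $a\ge1$.

*Step 1: reduction to the slope of $P$.* Let $[f]$ be the limit of $f$ from $\mathcal D_\beta$ minus its limit from $\mathcal C_\beta$, at the point $(0,1,1/\beta)$. The first derivatives of $V$ are continuous across the barrier. Differentiating them along the barrier gives
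$$[V_{az}]=0,\qquad [V_{al}]=-\beta[V_{aa}],\qquad [V_{ll}]=\beta^2[V_{aa}].$$
Hence $[\mathscr LV]=\frac12\tilde\sigma^2[V_{aa}]$ and $P'(1-)=-[V_{aa}]$. As $\mathscr LV=0$ on $\mathcal C_\beta$, (2.5) yields
$$Q_\beta(1,U)=\frac{\tilde\sigma^2}2\lim_{a\uparrow1}\frac{P(a)}{1-a}.\tag{2.11}$$

*Step 2: the value of a retained unit.* Let $1/\beta<a<1$ and $y=\beta a$. Run the uncontrolled process from $(a,1/\beta)$ until the exit time $T$ of $Y$ from $(1,\beta)$. Let $R=\{Y(T)=1\}$ and $S=A(T)/a$. By Lemma 2.3 and optional stopping for $aV_a$ and $V_z$,
$$P(a)=\mathbb E\big[S\,V_a(0,A(T),L(T))-V_z(0,A(T),L(T))\big].$$

Let $G(x)=\mathbb EU'(xI)$, which is non-increasing in $x$. On $R^c$, both derivatives equal $G(aS)$ by (2.4). Whatever the sign of $S-1$,
$$(S-1)\,G(aS)\le(S-1)\,G(a).$$

On $R$ we have $V_z=U'(0)$. By concavity, $V(0,a',l')\le U(0)+U'(0)\,l'J_\beta(a'/l')$, with equality when $a'=l'$. Hence $V_a\le U'(0)J_\beta'(1)$ on $R$. Combining the two cases,
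$$P(a)\le G(a)\,\mathbb E[S-1;R^c]+U'(0)\,h(y),\qquad h(y):=\mathbb E\big[J_\beta'(1)S-1;R\big].\tag{2.12}$$

*Step 3: evaluation.* The processes $LY^{\zeta_i}$ are martingales. Before $T$ they are bounded by a multiple of $L$, and $\mathbb EL(t)\to0$. So they may be stopped at $T$. Suitable linear combinations give
$$J_\beta'(y)=\mathbb E[S;R^c]+J_\beta'(1)\,\mathbb E[S;R],\qquad \mathbb E[S;R]=\frac{y^{\zeta_1}\beta^{\zeta_2}-y^{\zeta_2}\beta^{\zeta_1}}{y\,w(\beta)}.$$
The first identity says that $\mathbb E[S-1;R^c]=J'_\beta(y)-1-h(y)$. So (2.12) becomes
$$P(a)\le G(a)\big(J_\beta'(y)-1\big)+\big(U'(0)-G(a)\big)h(y).\tag{2.13}$$
Combine the second identity with $\mathbb P(R)=1-p(y)/p(\beta)$ and $J_\beta'(1)=(\zeta_2-\zeta_1)/w'(\beta)$. This gives $h(\beta)=0$ and $\beta h'(\beta)=\varphi(\beta)-\eta(\beta)$. Also $J_\beta'(\beta)=1$ and $\beta J_\beta''(\beta-)=\omega(\beta)$. Divide (2.13) by $1-a$, let $a\uparrow1$ and use (2.11). ∎

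The two weights in (2.10), $\mathbb EU'(I)$ and $U'(0)-\mathbb EU'(I)$, are non-negative. The first multiplies the risk-neutral test $\omega\ge0$. The second vanishes for a linear utility and accounts for risk aversion. We can now state the main result.

**Theorem 2.7.**

*(i) If $\alpha_1<\beta_0^*$, no strategy is unanimously optimal at any initial position.*

*(ii) If $\alpha_1\ge\beta_0^*$, only the barrier at $\alpha_1$ can be unanimously optimal. It is so at every initial position if and only if (2.6) holds for $\mathscr U_{cv}$.*

*(iii) Suppose that*
$$0\le\rho\sigma_L\le\sigma_A .\tag{2.14}$$
*Then the level $\bar\alpha$ in (2.7) is finite. For every $\alpha_1\ge\bar\alpha$, the barrier at $\alpha_1$ is unanimously optimal at every initial position.*

*(iv) Suppose that (2.14) and (2.8) hold, as they do when $\rho\ge0$ and $\mu_A-\mu_L\le\sigma_A^2-\rho\sigma_A\sigma_L$. Then, at any initial position, a unanimously optimal strategy exists if and only if $\alpha_1\ge\beta_0^*$.*

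*Proof.* A unanimously optimal strategy maximises the mean. By Lemma 2.2, it is the barrier at $\beta_1^*$. Together with Lemma 2.4, this proves (ii).

For (i), we find a $c$ such that $\mathbb E[Z^{\alpha_1}\wedge c]>\mathbb E[Z^{\beta_0^*}\wedge c]$. Let $y=x_1/x_2$.

- If $y>\alpha_1$, take $c=x_1-\alpha_1x_2$. Then $Z^{\alpha_1}\ge c$ surely, while $\mathbb P(Z^{\beta_0^*}<c)>0$. Indeed, for $y<\beta_0^*$ ruin may precede any payment, and for $y\ge\beta_0^*$ the variable $I$ may be arbitrarily small.
- If $y\le\alpha_1$, then for $\beta\ge\alpha_1$ we have $c^{-1}\mathbb E[Z^\beta\wedge c]\to\mathbb P(Z^\beta>0)=p(y)/p(\beta)$ as $c\downarrow0$. This limit decreases strictly in $\beta$, so any small $c$ will do.

For (iii), note that (2.14) implies $\Gamma\ge0$. Let $U\in\mathscr U_{cv}$. Lemmas 2.5 and 2.6 give $Q_{\alpha_1}(1,U)\le0$. For $u\ge1$, (2.14) also gives
$$\partial_uQ_{\alpha_1}(u,U)=\mathbb E\big[\sigma_A(\sigma_Au-\rho\sigma_L+\rho\sigma_LI)\,U''(I)-r_AU'(I)\big]\le0 .$$
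So (2.6) holds.

Part (iv) follows from (i), (iii) and Lemma 2.5. ∎

**Remark 2.1.** Under (2.14), let $\bar\alpha\le\alpha_1<\alpha_1'$. The barrier at $\alpha_1'$ is admissible for the level $\alpha_1$, so it is dominated by the barrier at $\alpha_1$. Beyond $\bar\alpha$, the extra safety of a stricter rule does not benefit any risk-averse shareholder.

## 3. When the coefficient of variation is constrained

### 3.1. The model with a bound on variability

Fix an initial position and $k>0$. Write $\mathrm{CV}(Z)=\sqrt{\operatorname{Var}Z}/\mathbb EZ$. We consider the problem
$$\text{maximise }\mathbb EZ^\pi\quad\text{over admissible }\pi\text{ with }\mathbb EZ^\pi>0\text{ and }\mathrm{CV}(Z^\pi)\le k.\tag{3.1}$$
The strategy is chosen once, at time zero.

For $c\in(0,\infty]$, the *capped strategy* $\pi\wedge c$ follows $\pi$ until the discounted payments total $c$, and pays nothing afterwards. A final lump sum is truncated if necessary. If $\pi$ is admissible then so is $\pi\wedge c$, and its present value is $Z^\pi\wedge c$.

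### 3.2. Constant barriers are not efficient

**Theorem 3.1.** *Let $\beta\ge\alpha_1$ and $\beta\ne\beta_1^*$. Some admissible strategy has a strictly larger mean and a strictly smaller variance than $\pi^\beta$. In particular, if $k<\mathrm{CV}(Z^{\beta_1^*})$, no constant barrier solves (3.1).*

*Proof.* By (2.2),
$$\partial_\beta J_\beta(y)=-w(y\wedge\beta)\,w''(\beta)/w'(\beta)^2 .$$
Hence $J_{\beta_1^*}(y)>J_\beta(y)$ for all $y>1$.

Let $\pi'$ follow $\pi^\beta$ before time 1 and the barrier at $\beta_1^*$ from then on. Write $Z=Z^\beta$ and $Z'=Z^{\pi'}$. Then $\mathbb E[Z'-Z\mid\mathcal F_1]>0$ on $\{\tau>1\}$. By monotone convergence, there are $n,\varepsilon>0$ such that
$$B=\big\{Z^\beta(1)\le n,\ \ \mathbb E[Z'\wedge n-Z\mid\mathcal F_1]\ge\varepsilon\big\}$$
has positive probability.

Put $t_c=\mathbb E(Z-c)^+$. It is positive because $Z$ is unbounded, and it tends to zero as $c\to\infty$. For large $c>n$, choose $B_c=B\cap\{W_1(1)\le x\}$, with $x$ such that $\mathbb P(B_c)=2t_c/\varepsilon$.

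Follow $\pi^\beta\wedge c$, except that on $B_c$ we switch at time 1 to $\pi'\wedge n$. These two strategies agree before time 1 on $B_c$, so the result is admissible. Its present value $\tilde Z$ is bounded, and
$$\mathbb E\tilde Z\ge\mathbb EZ-t_c+\varepsilon\,\mathbb P(B_c)=\mathbb EZ+t_c .$$
If $\mathbb EZ^2=\infty$, we are done. Otherwise, the inequality $Z^2-(Z\wedge c)^2\ge2c(Z-c)^+$ gives
$$\mathbb E\tilde Z^2\le\mathbb EZ^2-2c\,t_c+2n^2t_c/\varepsilon .$$
For $c>n^2/\varepsilon$, the mean has increased and the second moment has decreased. ∎

### 3.3. The optimal strategy

Write $Z^*=Z^{\alpha_1}$ and
$$p_0=\mathbb P(Z^*>0)=\frac{p\big(\min(x_1/x_2,\alpha_1)\big)}{p(\alpha_1)}.$$
The next proof combines unanimity with the classical argument for the optimality of stop-loss contracts (Ohlin, 1969).

**Theorem 3.2.** *Suppose that the barrier at $\alpha_1$ is unanimously optimal, for instance under the conditions of Theorem 2.7(iii).*

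*(i) Let $\pi$ be admissible with $\mathbb EZ^\pi>0$, and choose $c\in(0,\infty]$ with $\mathbb E[Z^*\wedge c]=\mathbb EZ^\pi$. Then $Z^*\wedge c$ is smaller than $Z^\pi$ in convex order. In particular, the capped barriers minimise the variance at every attainable positive mean.*

*(ii) If $k^2>1/p_0-1$, then (3.1) is solved by $\pi^{\alpha_1}\wedge c^*$, where*
$$c^*=\sup\{c>0:\ \mathrm{CV}(Z^*\wedge c)\le k\}.$$
*If $k^2<1/p_0-1$, then (3.1) has no feasible strategy.*

*Proof.* (i) Such a $c$ exists because $\mathbb EZ^\pi\le\mathbb EZ^*$. For $t\le c$, unanimity gives
$$\mathbb E[(Z^*\wedge c)\wedge t]=\mathbb E[Z^*\wedge t]\ge\mathbb E[Z^\pi\wedge t].$$
For $t>c$, the first expression equals $\mathbb EZ^\pi$, so it is again at least $\mathbb E[Z^\pi\wedge t]$. Since the means are equal, this is the convex order.

(ii) Let $m_j(c)=\mathbb E[(Z^*\wedge c)^j]$. These functions are locally absolutely continuous, and $m_2\le c\,m_1$. So, for almost every $c$,
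$$\frac d{dc}\log\frac{m_2}{m_1^2}=2\,\mathbb P(Z^*>c)\Big(\frac c{m_2}-\frac1{m_1}\Big)\ge0 .$$
Thus $\mathrm{CV}(Z^*\wedge c)^2$ is continuous and non-decreasing in $c$. Its limits at $0$ and $\infty$ are $1/p_0-1$ and $\mathrm{CV}(Z^*)^2$. By (i), each feasible strategy can be replaced by a feasible capped barrier with the same mean. As $m_1$ is increasing, both claims follow. ∎

## 4. When shareholders need not be risk averse

### 4.1. The model with a Brownian surplus

We now ask for a strategy that maximises $\mathbb P(Z^\pi>c)$ for every $c$. This is first-order stochastic dominance, and it is equivalent to (2.1) on $\mathscr U$.

**Remark 4.1.** In the model of Section 2, such strategies cannot exist at every initial position. Otherwise, Theorem 2.7 and Lemma 2.4 would give (2.6) for $\mathscr U$. Letting $u\to\infty$ would give $\mathbb Eg'(I)\le0$ for all non-negative $g\in\mathscr C_c^\infty(\mathbb R)$. Then $x\mapsto\mathbb Eg(I+x)$ would be non-increasing with limit zero at both ends. It would vanish identically, which is false for $g\not\equiv0$.

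The obstruction is that retained assets can be used to gamble. It disappears when reserves are held as cash. We therefore consider, in this section only, the surplus
$$X(t)=x+\mu t+\sigma W_1(t)-D^\pi(t),\qquad x,\mu,\sigma,\delta>0 .$$
Ruin occurs at $0$, and no payment may leave the surplus below a solvency level $b>0$, as in Paulsen (2003). By a change of monetary unit, we take $\sigma=1$ until the statement of Theorem 4.4.

### 4.2. Verification lemma

Let $I$ now be the present value under the barrier at $b$, started from $b$. Again $I>0$ almost surely. Put
$$\Delta(g)=\mathbb E\big[2(\delta I-\mu)\,g(I)-g'(I)\big].$$

**Lemma 4.1.** *The barrier at $b$ maximises $\mathbb P(Z^\pi>c)$ for all $c$ and all initial surpluses if and only if $\Delta(g)\ge0$ for all non-negative $g\in\mathscr C_c^\infty(0,\infty)$.*

*Proof.* For $U\in\mathscr U$, let $V(z,x,t)=\mathbb E^x\,U(z+e^{-\delta t}Z^b)$, and let $\mathscr L_0=\partial_t+\mu\partial_x+\frac12\partial_{xx}$. By Appendix A, $V$ is $\mathscr C^1$, is smooth on each side of $x=b$, and satisfies $\mathscr L_0V=0$ for $x<b$.

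For $x\ge b$ we have $V=\mathbb E\,\tilde U(I)$, where $\tilde U(y)=U(z+e^{-\delta t}(x-b+y))$. Hence, for $x>b$,
$$V_x=e^{-\delta t}V_z,\qquad \mathscr L_0V=-\tfrac12\Delta(\tilde U')-\delta(x-b)\,\mathbb E\tilde U'(I).$$
By the first identity, admissible payments do not change $V(Z^\pi(t),X(t),t)$. If $\Delta(U')\ge0$ on $\mathscr U$, the second identity gives $\mathscr L_0V\le0$. Itô's formula then yields $\mathbb E\,U(Z^\pi)\le V(0,x,0)$, as in Lemma 2.1.

Conversely, suppose that the barrier is optimal for all $U\in\mathscr U$. Delaying the first payment, as in Lemma 2.4, gives $\mathscr L_0V(0,x,0)\le0$ for $x>b$. Letting $x\downarrow b$ gives $\Delta(U')\ge0$.

It remains to compare the two classes of test functions. Each non-negative $g\in\mathscr C_c^\infty(0,\infty)$ equals $U'$ for some $U\in\mathscr U$. In the other direction, take smooth non-decreasing cut-offs $\chi_n\ge0$ that vanish near $0$ and increase to $1$ on $(0,\infty)$. For $U\in\mathscr U$,
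$$\Delta(U'\chi_n)\le\mathbb E\big[\{2(\delta I-\mu)U'(I)-U''(I)\}\chi_n(I)\big]\longrightarrow\Delta(U').$$
So non-negativity on compactly supported functions implies $\Delta(U')\ge0$. ∎

### 4.3. The moments of dividends under the barrier strategy

For $x>0$, put
$$k_s=\sqrt{\mu^2+2\delta s},\qquad S_x(s)=\frac{\sinh(k_sx)}{k_s},\qquad \phi_x(s)=k_s\coth(k_sx)-\mu,\qquad \lambda_n(x)=\frac{\mu^2+n^2\pi^2/x^2}{2\delta}.$$
The function $S_x$ is entire in $s$. The product formula for $\sinh$ and the partial fraction expansion of $\coth$ give
$$\frac{S_x(s)}{S_x(0)}=\prod_{n\ge1}\Big(1+\frac s{\lambda_n(x)}\Big),\qquad \phi_x(s)=\phi_x(0)+\sum_{n\ge1}\frac{n^2\pi^2}{\delta x^3\lambda_n(x)}\cdot\frac{s}{s+\lambda_n(x)},\tag{4.1}$$
with $\phi_x(0)>0$. Define $M(s)=\mathbb EI^s$ and
$$F_x(s)=2\delta-\frac{\phi_x(s)\big(\phi_x(s-1)+2\mu\big)}s .$$

**Lemma 4.2.** *All positive moments of $I$ are finite. For $\operatorname{Re}s>2$ and $g(y)=y^{s-1}$, we have $\Delta(g)=M(s)F_b(s)$.*

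*Proof.* We use the standard moment recursion for exponential functionals (Carmona et al., 1997). Let $Z(t)$ be the discounted amount paid by time $t$. For real $s\ge1$,
$$I^s=s\int_0^\infty(I-Z(t))^{s-1}\,dZ(t).$$
Payments occur only when $X(t)=b$. At such times, $I-Z(t)$ has the conditional law of $e^{-\delta t}I$, by the strong Markov property. Taking optional projections,
$$M(s)=sM(s-1)\,\mathbb E\int_0^\tau e^{-s\delta t}\,dD(t)=\frac{sM(s-1)}{\phi_b(s)}.$$
The last step is the classical value of a barrier at discount rate $s\delta$ (Gerber and Shiu, 2004).

Finiteness follows by induction, and the recursion extends analytically to $\operatorname{Re}s>1$. Apply it twice in
$$\Delta(g)=2\delta M(s)-2\mu M(s-1)-(s-1)M(s-2)$$
to obtain the claim. ∎

### 4.4. The critical solvency level

When $\mu^2<2\delta$, let $\kappa=\sqrt{2\delta-\mu^2}$ and $b_0=\kappa^{-1}\arccos(-\mu/\sqrt{2\delta})$. Then $b_0<\pi/\kappa$ and
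$$\phi_{b_0}(-1)+2\mu=\kappa\cot(\kappa b_0)+\mu=0 .\tag{4.2}$$

We use the following facts from Schilling et al. (2012, Chapters 1 and 3). Completely monotone functions on $(1,\infty)$ are exactly the Laplace transforms of positive measures on $[0,\infty)$ that converge there. They are closed under products and convergent positive mixtures. If $f'$ is completely monotone, so is $e^{-f}$.

**Lemma 4.3.** *If $\mu^2<2\delta$ and $b\ge b_0$, then $F_b$ is completely monotone on $(1,\infty)$.*

*Proof.* Let $N_x(s)=S_x(s)S_x(s-1)$. Abbreviate $S=S_x(s)$ and $T=S_x(s-1)$, with primes for derivatives in $x$. Then
$$sN_xF_x=2\delta s\,ST-(S'-\mu S)(T'+\mu T).$$
This equals $-1$ at $x=0$. Since $S''=k_s^2S$ and $T''=(k_s^2-2\delta)T$, its derivative in $x$ is $2\delta(S'-\mu S)T$. Therefore, for all $s$,
$$sN_b(s)F_b(s)=2\delta\int_0^b\phi_x(s)N_x(s)\,dx-1 .\tag{4.3}$$
Take $b=b_0$ and let $s\to0$. By (4.2),
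$$1=2\delta\int_0^{b_0}\phi_x(0)N_x(0)\,dx .$$
Substitute this for the constant in (4.3), and write $R_x(s)=N_x(s)/N_b(s)$. We obtain
$$\frac{F_b(s)}{2\delta}=\int_{b_0}^b\frac{\phi_x(s)}sR_x(s)\,dx+\int_0^{b_0}\Big\{\frac{\phi_x(s)-\phi_x(0)}s+\frac{\phi_x(0)}s\Big(1-\frac{N_x(0)}{N_x(s)}\Big)\Big\}R_x(s)\,dx .$$
Each factor is completely monotone on $(1,\infty)$, for the following reasons.

- For $(\phi_x(s)-\phi_x(0))/s$ and $\phi_x(s)/s$, this is immediate from (4.1).
- We have $R_x(s)=\exp\{-\int_x^b(\phi_y(s)+\phi_y(s-1)+2\mu)\,dy\}$. By (4.1), the integral has a completely monotone derivative in $s$.
- For $x\le b_0<\pi/\kappa$ we have $\lambda_1(x)>1$. So
$$\frac{N_x(0)}{N_x(s)}=\prod_{n\ge1}\frac{\lambda_n(x)}{\lambda_n(x)+s}\cdot\frac{\lambda_n(x)-1}{\lambda_n(x)-1+s}$$
is the Laplace transform of a convergent sum $\xi$ of independent exponential variables. Consequently,
$$\frac1s\Big(1-\frac{N_x(0)}{N_x(s)}\Big)=\int_0^\infty e^{-st}\,\mathbb P(\xi>t)\,dt .$$

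This proves the lemma. ∎

**Theorem 4.4.** *In the Brownian model, the barrier at the solvency level $b$ maximises $\mathbb P(Z^\pi>c)$ over all admissible strategies, for every $c$ and every initial surplus, if and only if*
$$\mu^2<2\delta\sigma^2\quad\text{and}\quad b\ge\frac{\sigma^2}{\sqrt{2\delta\sigma^2-\mu^2}}\arccos\Big(-\frac{\mu}{\sigma\sqrt{2\delta}}\Big).\tag{4.4}$$

*Proof.* Take $\sigma=1$.

*Sufficiency.* By Lemma 4.3, there is a positive measure $\nu$ with $F_b(s)=\int e^{-st}\nu(dt)$ for $\operatorname{Re}s>1$. Let $g\in\mathscr C_c^\infty(0,\infty)$ be non-negative. Fourier inversion in $\log y$ gives $g(y)=\int_{\mathbb R}\hat g(r)\,y^{2+ir}dr$, with $\hat g$ rapidly decreasing. By Lemma 4.2 and Fubini's theorem,
$$\Delta(g)=\int_{\mathbb R}\hat g(r)\,M(3+ir)F_b(3+ir)\,dr=\int e^{-t}\,\mathbb E\big[I\,g(e^{-t}I)\big]\,\nu(dt)\ge0 .$$
Lemma 4.1 now applies.

*Necessity.* Suppose that the barrier is optimal but (4.4) fails. If $\mu^2\ge2\delta$, then $k_{-1}$ is real. If $\mu^2<2\delta$, then $b<b_0$, so $\kappa\cot(\kappa b)>-\mu$. In both cases,
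$$\lambda_1(b)>1\qquad\text{and}\qquad\phi_b(-1)+2\mu>0 .$$
Hence $MF_b$ is analytic on $\operatorname{Re}s>0$, and $M(s)F_b(s)\to-\infty$ as $s\downarrow0$.

By Lemma 4.1, $\Delta$ is a positive distribution on $(0,\infty)$, and hence a positive measure. Take non-negative cut-offs $\chi_n\in\mathscr C_c^\infty(0,\infty)$ that increase to $1$, equal $1$ on any given compact set for large $n$, and satisfy $|\chi_n'(y)|\le C/y$. Apply $\Delta$ to $y^{s-1}\chi_n(y)$. Monotone and dominated convergence give
$$\int_0^\infty y^{s-1}\,\Delta(dy)=M(s)F_b(s)\qquad\text{for }s>2 .$$
The part of this integral over $[1,\infty)$ is entire in $s$. The part over $(0,1)$ is the Laplace transform of a positive measure, so its abscissa of convergence, if finite, is a singular point (Widder, 1941, Chapter II, Theorem 5b). The identity therefore holds for all $s>0$. Its left side is non-negative, while its right side is negative for small $s$. This is a contradiction. ∎

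## 5. Numerical illustrations

### 5.1. The impact of asset volatility on the critical level

Table 1 evaluates the formulas of Section 2.4 for $\mu_A=0.05$, $\mu_L=0.04$, $\sigma_L=0.01$ and $\rho=0.5$. The first row is parameter set no. 1 of Avanzi et al. (2022). Condition (2.14) holds in every row.

| $\delta$ | $\sigma_A$ | Left side of (2.8) | Right side of (2.8) | $\beta_0^*$ | $\bar\alpha$ |
|---|---|---|---|---|---|
| 0.055 | 0.03 | 22.0 | 2.00 | 1.26 | 2.76 |
| 0.055 | 0.08 | 1.81 | 2.00 | 2.01 | 2.01 |
| 0.100 | 0.15 | 0.18 | 0.20 | 1.19 | 1.19 |

*Table 1: The risk-neutral barrier and the critical level.*

In the last two rows, shareholders agree exactly when $\alpha_1\ge\beta_0^*$. The second row has $\tilde\mu>\Gamma$, so (2.8) covers more than the simple condition $\tilde\mu\le\Gamma$.

### 5.2. Is a level of at least $\beta_0^*$ always enough?

Take the first row and $\alpha_1=\beta=\beta_0^*$, so that $\mathbb EI=\tilde\mu/r_L=2/3$. The argument of Lemma 4.2 gives
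$$\mathbb EI^2=2\,\mathbb EI\,\frac{w_2(\beta)}{\beta w_2'(\beta)},\qquad w_2(y)=y^{\xi_2}-y^{\xi_1},$$
where $\xi_1\approx-30.51$ and $\xi_2\approx2.80$ solve $\mathscr L(a^\xi l^{2-\xi})=0$. Numerically, $\operatorname{Var}I\approx0.0294$.

Now let $U_c'$ be a smoothed version of $(c-x)^+$. As $c\to\infty$,
$$Q_\beta(1,U_c)\to r_L\operatorname{Var}I-\tfrac12\,\mathbb Ev(1,I)\approx(4.42-4.07)\times10^{-4}>0 .$$
So (2.6) fails for this fund, whose assets have low volatility. Condition (2.8) therefore cannot simply be omitted from Theorem 2.7(iv).

## A. Proof of Lemma 2.3

Fix $z_0$ and consider $z\ge z_0$. Let $U$ be constant on $[c,\infty)$. Then $U$ and all its derivatives are bounded on $[z_0,\infty)$.

*Above the barrier.* In (2.4), every derivative of $U$ vanishes unless $\beta lI\le c-z_0$. So we may differentiate under the expectation any number of times. Thus $V$ is smooth on $\mathcal D_\beta$, with $V_a=V_z$. The same bound shows that
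$$f(z,l):=V(z,\beta l,l)=\mathbb E\,U(z+\beta lI)$$
has bounded derivatives of all orders in $(z,\log l)$.

*Below the barrier.* Let $T$ be the exit time of the uncontrolled ratio from $(1,\beta)$. The strong Markov property gives
$$V(z,a,l)=\mathbb E^{a,l}\big[f(z,L(T));\,Y(T)=\beta\big]+U(z)\,\mathbb P^{a,l}(Y(T)=1).$$
In the coordinates $(\log(a/l),\log l)$, the domain is a strip and $\mathscr L$ is elliptic with constant coefficients. So $V$ and each $\partial_z^jV$ is a bounded solution of a Dirichlet problem for $\mathscr L$, whose data have bounded derivatives of all orders.

Apply boundary regularity and the local Schauder estimates (Gilbarg and Trudinger, 2001, Chapter 6) on translates of a fixed piece of the strip. All derivatives in these coordinates are then bounded and continuous up to the boundary, uniformly in $z\ge z_0$. In particular, $V_z$ and $aV_a$ are bounded. They are annihilated by $\mathscr L$, because $\partial_z$ and $a\partial_a$ commute with it.

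*At the barrier.* Start $\pi^\beta$ from $(\beta l,l)$. Then
$$V\big(z+Z^\beta(t),A(t\wedge\tau),L(t\wedge\tau)\big)=\mathbb E\big[U(z+Z^\beta)\mid\mathcal F_t\big]$$
is a martingale, and the state stays in $\mathcal C_\beta$. By Itô's formula, its finite variation part is $\int_0^t(V_z-V_a)\,dZ^\beta$, with derivatives taken from $\mathcal C_\beta$. This part must vanish.

The integrand is continuous, and $Z^\beta(t)>0$ for $t>0$. Hence $V_a=V_z$ at the starting point. The tangential derivatives of $V$, which include $V_z$, agree on the two sides of the barrier. So $V_a$ agrees as well, and $V$ is $\mathscr C^1$.

*The Brownian model.* The same three steps give the regularity used in Lemma 4.1. For $x\ge b$, we differentiate $\mathbb E\,U(z+e^{-\delta t}(x-b+I))$ under the expectation.

On the strip $0\le x\le b$, $t\in\mathbb R$, the function $V$ and its $z$-derivatives are bounded solutions of $\mathscr L_0V=0$. The lateral data of $V$ are $U(z)$ and $\mathbb E\,U(z+e^{-\delta t}I)$, which have bounded derivatives of all orders. The local parabolic Schauder estimates (Ladyzhenskaya et al., 1968, Chapter IV) give smoothness up to the boundary.

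Finally, under the barrier strategy the finite variation part is $\int(e^{-\delta t}V_z-V_x)\,dD$. It must vanish, so $V_x=e^{-\delta t}V_z$ at $x=b-$, and $V$ is $\mathscr C^1$. ∎
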